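\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bnu}{{\bm{\nu}}}
\newcommand{\one}{\mathbf{1}}

\title{An elementary convergence proof for mixed $\ell_1$ approximation\\ of parameterized PDEs}
\author{Claude}
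\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dexter, Tran and Webster proved that mixed-norm $\ell_1$ minimization recovers the Hilbert-valued solution of a parameterized partial differential equation (PDE) from random samples at the rate of quasi-optimal polynomial approximation. We give a short, self-contained proof of their theorem, with the same order of sample complexity, the same success probability and the same rate, uniformly over all admissible solutions. The restricted isometry property, and the chaining argument behind it, are replaced by a one-sided comparison between the true and empirical measures of level sets, adapted from the margin analysis of voting classifiers. The only probabilistic tools are the inequalities of Markov and Hoeffding and a union bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider a family of boundary value problems
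\begin{equation}
\label{eq:pde}
\mathcal{D}(u,\by)=0\quad\text{in } D,
\end{equation}
indexed by a parameter $\by\in\cU\subset\R^d$, whose solutions $u(\by)$ lie in a Hilbert space $\cV$ such as $H_0^1(D)$. For many such problems the map $\by\mapsto u(\by)$ has a polynomial expansion with rapidly decaying $\cV$-valued coefficients, see, e.g., \cite{CDS,TWZ}. The \emph{simultaneous compressed sensing} (SCS) method of Dexter, Tran and Webster \cite{DTW} estimates these coefficients from $m$ random samples of $u$, by minimizing the sum of their $\cV$-norms subject to a bound on the residual. Their main theorem \cite[Section 4.2]{DTW} concerns $N$ orthonormal polynomials bounded by $\Theta$. It states that
\begin{equation}
\label{eq:old}
m\ge C\Theta^2s\max\bigl\{\log^2(\Theta^2s)\log N,\ \log(\Theta^2s)\log\bigl(\log(\Theta^2s)N^{\log s}\bigr)\bigr\}
\end{equation}
samples give, with probability at least $1-N^{-\log s}$, an error of order $\sqrt{s}\exp[-(\kappa s/(1+\varepsilon))^{1/d}]$. This is the quasi-optimal $s$-term rate of Tran, Webster and Zhang \cite{TWZ}.

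Most of the work in that proof is done by cited results. The \emph{restricted isometry property} (RIP) of the sampling matrix is taken from \cite{CDTW}. It is transferred to $\cV$-valued vectors and converted into a robust null space property, and the resulting error bound is combined with two applications of the main theorem of \cite{TWZ}. The RIP is the hard step. Following Bourgain \cite{Bou}, the proof in \cite{CDTW} constructs coverings at many scales and assembles them into piecewise constant approximants of all sparse polynomials; see also Haviv and Regev \cite{HR}. Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR} later obtained the null space property directly from a two-sided estimate on the $\ell_1$ ball, proved by generic chaining for a Bernoulli process. Recently, Burstein, Iosevich and Krause \cite{BIK} saved a logarithm for finite orthogonal transforms with entries of equal modulus, by counting the correction records of an entropic descent on two independent samples. Dual certificate arguments, see, e.g., \cite{CP}, avoid the RIP but treat one signal at a time.

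In this paper, we prove the theorem of \cite{DTW} without any of these results. Recovery requires only a \emph{lower} bound on the sampled norm of a polynomial $f$, and only up to a constant factor. For this it is enough to show, for each dyadic $t$ separately, that the proportion of samples with $|f|>t$ is at least half the measure of $\{|f|>3t\}$, up to a small error. Adding these inequalities with weights $t^2$ gives the lower bound. Different scales never interact, and there is no chaining, symmetrization or bookkeeping of exceptional sets. The bound holds for all coefficient vectors, sparse or not, so it passes to Hilbert spaces and yields the recovery estimate in a few lines.

The ingredients have earlier sources. Our level set comparison is a version of the margin bound of Schapire, Freund, Bartlett and Lee \cite{SFBL}, and we follow their averaging argument; for versions with multiplicative deviations, see \cite{Bre,GZ}. That argument uses Maurey's empirical method \cite{Pis}, which, together with a decomposition by amplitude, also underlies \cite{Bou,HR,CDTW,BDJR}. Bounding an empirical norm from below by counting large values is the principle of the small-ball method \cite{KM}. That a lower bound suffices for recovery is well known from work on restricted eigenvalues and robust width, see, e.g., \cite{BRT,RWY,CM}, and was used for Legendre expansions in \cite{TW}. Our contribution is the observation that the elementary margin bound, summed over dyadic margins, already gives the sample complexity and probability required in \cite{DTW}.

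The paper is arranged as follows. Section \ref{sec:background} states the assumptions on the solution, and Section \ref{sec:setting} describes the SCS method. Section \ref{sec:framework} contains the entire proof, ending with the main result, Theorem \ref{thm:main}.

\section{Background on quasi-optimal approximation of parameterized PDEs}
\label{sec:background}
Let $\varrho$ be a probability measure on $\cU$, let $\cF=\mathbb{N}_0^d$, and let $(\Psi_\bnu)_{\bnu\in\cF}$ be an orthonormal basis of $L^2_\varrho(\cU)$ consisting of bounded real functions, e.g., the tensorized Legendre polynomials. We take $\cV$ to be real, since a complex Hilbert space is also a real one with the same norm. Problem \eqref{eq:pde} enters only through the assumption that, in $L^2_\varrho(\cU;\cV)$,
\begin{equation}
\label{eq:decay}
u=\sum_{\bnu\in\cF}\bc_\bnu\Psi_\bnu,\qquad \|\bc_\bnu\|_\cV\le e^{-b(\bnu)}\quad\forall\bnu\in\cF.
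\end{equation}
As in \cite{DTW}, the function $b:[0,\infty)^d\to\R$ satisfies \cite[Assumption 3]{TWZ}, namely:
\begin{enumerate}[label=(B\arabic*)]
\item \emph{$b$ is continuous and $b(\bm 0)=0$;}
\item \emph{the map $\tau\mapsto b(\tau\bx)/\tau$ on $(0,\infty)$ is either nondecreasing for every $\bx$, or nonincreasing for every $\bx$;} and
\item \emph{there are $0<\alpha<\beta$ such that $\alpha|\bx|<b(\bx)<\beta|\bx|$ whenever $|\bx|$ is large enough.}
\end{enumerate}
The \emph{quasi-optimal index set} $\cJ_s$ consists of $s$ indices with the smallest values of $b$, ties being broken arbitrarily.

The constant in the rate is defined from the rescaled sublevel sets
\[
\cQ_\tau:=\{\bx\in[0,\infty)^d:\ b(\tau\bx)\le\tau\},\qquad\tau>0.
\]
These are compact by (B1) and (B3). By (B2) they either decrease or increase with $\tau$, and we let $\cQ$ be their intersection or their union, respectively. In both cases $\cQ$ consists of the points that lie in $\cQ_\tau$ for all large $\tau$. By (B3), it contains all $\bx\in[0,\infty)^d$ with $|\bx|<1/\beta$ and none with $|\bx|>1/\alpha$. Hence
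\begin{equation}
\label{eq:kappa}
\kappa:=1/\operatorname{vol}(\overline{\cQ})\in(0,\infty).
\end{equation}
In \cite[Theorem 2]{TWZ}, which supplies the constant of \cite{DTW}, the set $\cQ$ is Jordan measurable and $\kappa=1/\operatorname{vol}(\cQ)$. This agrees with \eqref{eq:kappa}.

\section{Problem setting and recovery method}
\label{sec:setting}
Fix a finite set $\cJ\subset\cF$, and write
\[
N:=\#(\cJ),\qquad \Theta:=\max_{\bnu\in\cJ}\sup_{\by\in\cU}|\Psi_\bnu(\by)|,\qquad \bc:=(\bc_\bnu)_{\bnu\in\cJ},\qquad u_\cJ:=\sum_{\bnu\in\cJ}\bc_\bnu\Psi_\bnu.
\]
Orthonormality gives $\Theta\ge1$. For a vector $\bz$ with entries in $\cV$, let $\|\bz\|_{\cV,p}:=(\sum_\bnu\|\bz_\bnu\|_\cV^p)^{1/p}$, and let $\bz_S$ be its restriction to an index set $S$. Logarithms are natural.

Draw $\by_1,\dots,\by_m$ independently from $\varrho$, and form
\[
\bA:=\Bigl(\frac{\Psi_\bnu(\by_i)}{\sqrt m}\Bigr)_{1\le i\le m,\ \bnu\in\cJ},\qquad
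\bu:=\Bigl(\frac{u(\by_i)}{\sqrt m}\Bigr)_{1\le i\le m}.
\]
The SCS approximation is $u^\#:=\sum_{\bnu\in\cJ}\bc^\#_\bnu\Psi_\bnu$, where $\bc^\#$ is any solution of
\begin{equation}
\label{eq:bpdn}
\text{minimize}_{\bz\in\cV^N}\ \|\bz\|_{\cV,1}\quad\text{subject to}\quad\|\bA\bz-\bu\|_{\cV,2}\le\eta/\sqrt m.
\end{equation}
A solution exists whenever the constraint can be met, because the feasible set is closed and convex and the objective is an equivalent norm on the Hilbert space $\cV^N$.

\begin{remark}[The residual tolerance]
It is a standing assumption in \cite[Section 3]{DTW}, used in the proof of the main theorem there, that $\eta/\sqrt m$ bounds the sampled truncation error and is a bounded multiple of the true one. We make the same assumption: for a fixed constant $C_\eta$,
\begin{equation}
\label{eq:eta}
\|\bA\bc-\bu\|_{\cV,2}\le\frac{\eta}{\sqrt m}\le C_\eta\|u-u_\cJ\|_{L^2_\varrho(\cU;\cV)}.
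\end{equation}
For the Legendre system, Remark \ref{rem:legendre} gives an explicit tolerance that removes the need to assume \eqref{eq:eta}.
\end{remark}

\section{An elementary framework for SCS recovery}
\label{sec:framework}
Section \ref{sec:uniform} proves a lower bound for $\bA$ and deduces a recovery estimate for \eqref{eq:bpdn}. Section \ref{sec:error} bounds the tail of the expansion and completes the proof. We use Hoeffding's inequality \cite{Hoe} in the following form: if $X$ is the average of $k$ independent random variables with values in $[-1,1]$, then $\mathbb{P}(|X-\mathbb{E}X|>t)\le2e^{-kt^2/2}$ for all $t>0$.

\subsection{Uniform recovery by comparison of level sets}
\label{sec:uniform}
Let $\varrho_m:=\frac1m\sum_{i=1}^m\delta_{\by_i}$ be the empirical measure. We call the $2N$ functions $\pm\Psi_\bnu/\Theta$, $\bnu\in\cJ$, \emph{atoms}, and denote their convex hull by $\cK$. All functions in $\cK$ take values in $[-1,1]$.

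\begin{lemma}
\label{lem:level}
Let $n\ge2$ be an integer and let $m\ge4^nn^2\log(2N)$. With probability at least $1-N^{-16n}$, for all $f\in\cK$ and $j=1,\dots,n$,
\begin{equation}
\label{eq:level}
\varrho\bigl(|f|>3\cdot2^{-j}\bigr)\le2\varrho_m\bigl(|f|>2^{-j}\bigr)+3\cdot4^{-n}+\frac{16}{n}\,4^{j-n}.
\end{equation}
\end{lemma}

\begin{proof}
For a fixed measurable set $E\subseteq\cU$, independence gives
\[
\mathbb{E}\,e^{-m\varrho_m(E)}=\bigl(1-(1-e^{-1})\varrho(E)\bigr)^m\le e^{-m\varrho(E)/2}.
\]
By Markov's inequality, the bound $\varrho(E)\le2\varrho_m(E)+2\lambda/m$ therefore fails with probability at most $e^{-\lambda}$.

Put $k_j:=4^{j+1}n$, and let $\cG_j$ be the set of averages of $k_j$ atoms, repetitions allowed, so that $\#(\cG_j)\le(2N)^{k_j}$. Take $\lambda=2k_j\log(2N)$, for which $2\lambda/m\le\frac{16}{n}4^{j-n}$. By a union bound,
\begin{equation}
\label{eq:finite}
\varrho\bigl(|g|>2\cdot2^{-j}\bigr)\le2\varrho_m\bigl(|g|>2\cdot2^{-j}\bigr)+\frac{16}{n}\,4^{j-n}
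\qquad\forall g\in\cG_j,\quad 1\le j\le n,
\end{equation}
except with probability at most $\sum_j(2N)^{-k_j}\le N^{-16n}\sum_j2^{-k_j}\le N^{-16n}$.

Fix samples for which \eqref{eq:finite} holds. Given $f\in\cK$ and $j$, set $t=2^{-j}$. Write $f$ as a convex combination of atoms, draw $k_j$ atoms independently according to the weights of this combination, and let $g\in\cG_j$ be their average. For every $\by\in\cU$ the mean of $g(\by)$ is $f(\by)$, so Hoeffding's inequality gives
\[
\mathbb{P}_g\bigl(|g(\by)-f(\by)|>t\bigr)\le2e^{-2n}\le4^{-n}.
\]
By the triangle inequality, for every $\by\in\cU$,
\[
\one_{\{|f(\by)|>3t\}}-4^{-n}\ \le\ \mathbb{P}_g\bigl(|g(\by)|>2t\bigr)\ \le\ \one_{\{|f(\by)|>t\}}+4^{-n}.
\]
Now average \eqref{eq:finite} over $g$. Using the lower bound under $\varrho$ and the upper bound under $\varrho_m$ gives \eqref{eq:level}.
\end{proof}

The rest of the argument is deterministic. We first add up the levels.

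\begin{proposition}
\label{prop:lower}
There is an absolute constant $C$ such that, if $2\le s\le N$ and
\begin{equation}
\label{eq:samples}
m\ge C\,\Theta^2s\log^2(\Theta^2s)\log N,
\end{equation}
then with probability at least $1-N^{-\log s}$,
\begin{equation}
\label{eq:lower}
\|\bz\|_{\cV,2}\le10\|\bA\bz\|_{\cV,2}+\frac{\|\bz\|_{\cV,1}}{4\sqrt s}\qquad\forall\bz\in\cV^N.
\end{equation}
\end{proposition}

\begin{proof}
Let $n$ be the least integer with $4^n\ge10^4\Theta^2s$. Since $\Theta^2s\ge2$ and $N\ge2$, we have $4^n\le4\cdot10^4\Theta^2s$, $2\le n\le12\log(\Theta^2s)$ and $\log(2N)\le2\log N$. Thus Lemma \ref{lem:level} applies if $C=1.2\cdot10^7$. As $16n\ge\log s$, it remains to deduce \eqref{eq:lower} from \eqref{eq:level}.

For $0\le x\le1$,
\[
x^2\le9\cdot4^{-n}+36\sum_{j=1}^n4^{-j}\one_{\{x>3\cdot2^{-j}\}}
\qquad\text{and}\qquad
\sum_{j=1}^n4^{-j}\one_{\{x>2^{-j}\}}\le\frac43x^2.
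\]
The first inequality holds because either $x\le3\cdot2^{-n}$, or $3\cdot2^{-j}<x\le6\cdot2^{-j}$ for some $1\le j\le n$. The second bounds a geometric sum whose largest term is at most $x^2$. Applying both with $x=|f(\by)|$, and using \eqref{eq:level} between them, we obtain for every $f\in\cK$
\begin{align*}
\int f^2\,d\varrho
&\le9\cdot4^{-n}+36\sum_{j=1}^n4^{-j}\Bigl(2\varrho_m\bigl(|f|>2^{-j}\bigr)+3\cdot4^{-n}+\frac{16}{n}4^{j-n}\Bigr)\\
&\le96\int f^2\,d\varrho_m+(9+36+576)\,4^{-n}
\ \le\ 100\int f^2\,d\varrho_m+\frac{1}{16\,\Theta^2s}.
\end{align*}
For nonzero $z\in\R^N$, take $f=\sum_\bnu z_\bnu\Psi_\bnu/(\Theta\|z\|_1)\in\cK$. By orthonormality,
\begin{equation}
\label{eq:scalar}
\|z\|_2^2\le100\|\bA z\|_2^2+\frac{\|z\|_1^2}{16s}\qquad\forall z\in\R^N.
\end{equation}

Given $\bz\in\cV^N$, let $(\phi_r)$ be an orthonormal basis of the span of its entries, and sum \eqref{eq:scalar} over the vectors $z^{(r)}:=(\langle\bz_\bnu,\phi_r\rangle_\cV)_{\bnu\in\cJ}$. We have $\sum_r\|z^{(r)}\|_2^2=\|\bz\|_{\cV,2}^2$ and $\sum_r\|\bA z^{(r)}\|_2^2=\|\bA\bz\|_{\cV,2}^2$, while the Cauchy--Schwarz inequality gives
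\[
\sum_r\|z^{(r)}\|_1^2=\sum_{\bnu,\bnu'}\sum_r|z^{(r)}_\bnu|\,|z^{(r)}_{\bnu'}|
\le\sum_{\bnu,\bnu'}\|\bz_\bnu\|_\cV\|\bz_{\bnu'}\|_\cV=\|\bz\|_{\cV,1}^2.
\]
Taking square roots yields \eqref{eq:lower}.
\end{proof}

Summation over an orthonormal basis is also how \cite{DTW} transfers the RIP to $\cV^N$; see \cite{ABDM} for null space properties over $\cV$. The next step is the standard argument for $\ell_1$ minimizers, see, e.g., \cite{CM}.

\begin{proposition}
\label{prop:recovery}
Suppose that \eqref{eq:lower} holds and that $\|\bA\bc-\bu\|_{\cV,2}\le\eta/\sqrt m$. Then, for every solution $\bc^\#$ of \eqref{eq:bpdn} and every $S\subseteq\cJ$ with $\#(S)\le s$,
\[
\|\bc^\#-\bc\|_{\cV,2}\le\frac{\|\bc_{\cJ\setminus S}\|_{\cV,1}}{\sqrt s}+\frac{40\,\eta}{\sqrt m}.
\]
\end{proposition}

\begin{proof}
Let $\bh=\bc^\#-\bc$. Both vectors are feasible, so $\|\bA\bh\|_{\cV,2}\le2\eta/\sqrt m$. By minimality,
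\[
\|\bc\|_{\cV,1}\ge\|\bc+\bh\|_{\cV,1}\ge\|\bc_S\|_{\cV,1}-\|\bh_S\|_{\cV,1}+\|\bh_{\cJ\setminus S}\|_{\cV,1}-\|\bc_{\cJ\setminus S}\|_{\cV,1}.
\]
Rearranging, and using $\|\bh_S\|_{\cV,1}\le\sqrt s\,\|\bh\|_{\cV,2}$, we get $\|\bh\|_{\cV,1}\le2\sqrt s\,\|\bh\|_{\cV,2}+2\|\bc_{\cJ\setminus S}\|_{\cV,1}$. Then \eqref{eq:lower} gives
\[
\|\bh\|_{\cV,2}\le\frac{20\,\eta}{\sqrt m}+\frac12\|\bh\|_{\cV,2}+\frac{\|\bc_{\cJ\setminus S}\|_{\cV,1}}{2\sqrt s},
\]
which is the claim.
\end{proof}

\subsection{Error estimates for SCS approximations}
\label{sec:error}
Both the truncation error and the recovery error will be controlled by the single quantity
\[
T_s:=\sum_{\bnu\in\cF\setminus\cJ_s}e^{-b(\bnu)}.
\]
As in \cite{TWZ}, we estimate it by comparing a count of lattice points with a volume. We need only an upper bound on the count, and the slack provided by $\varepsilon$ takes care of the summation.

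\begin{lemma}
\label{lem:tail}
Assume {\rm(B1)--(B3)} and let $\varepsilon>0$. There is an $s_\varepsilon$, depending only on $b$ and $\varepsilon$, such that
\[
T_s\le\exp\Bigl[-\Bigl(\frac{\kappa s}{1+\varepsilon}\Bigr)^{1/d}\Bigr]\qquad\forall s>s_\varepsilon.
\]
The same bound, multiplied by a constant $M_\varepsilon$ depending only on $b$ and $\varepsilon$, holds for all $s\ge1$.
\end{lemma}

\begin{proof}
Since $\overline\cQ$ is compact, there is a $\delta>0$ such that its $2\delta$-neighborhood has volume at most $v:=(1+\varepsilon/2)/\kappa$. For large $\tau$, the set $\cQ_\tau$ lies in the open $\delta$-neighborhood of $\overline\cQ$, because either $\cQ_\tau\subseteq\cQ$, or the $\cQ_\tau$ are compact sets decreasing to $\cQ$. If also $\tau\ge\sqrt d/\delta$, the disjoint cubes $\tau^{-1}(\bnu+[0,1)^d)$ with $\bnu\in\cF$ and $b(\bnu)\le\tau$ all lie in the $2\delta$-neighborhood. Hence
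\[
\#\{\bnu\in\cF:\ b(\bnu)\le\tau\}\le v\tau^d\qquad\text{for all large }\tau.
\]
List the values of $b$ on $\cF$, with multiplicity, as $b_1\le b_2\le\cdots$. They tend to infinity by (B3), so the choice $\tau=b_s$ gives $b_s\ge(s/v)^{1/d}$ for large $s$. Define $\theta\in(0,1)$ by $\theta^d=(1+\varepsilon/2)/(1+\varepsilon)$. For large $s$,
\[
T_s=\sum_{i>s}e^{-b_i}\le e^{-\theta b_s}\sum_{i>s}e^{-(1-\theta)b_i}
\le\exp\Bigl[-\Bigl(\frac{\kappa s}{1+\varepsilon}\Bigr)^{1/d}\Bigr]\sum_{i>s}e^{-(1-\theta)b_i}.
\]
By (B3), the last sum is the tail of a convergent series, so it is eventually at most $1$. The finitely many remaining values of $s$ are absorbed into $M_\varepsilon$.
\end{proof}

We can now prove the main theorem of \cite{DTW}. Its sampling hypothesis \eqref{eq:old} implies \eqref{eq:samples}, which retains only the first term of the maximum.

\begin{theorem}
\label{thm:main}
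Let $b$ satisfy {\rm(B1)--(B3)}, let $\varepsilon>0$ and $s\ge1$, and let $\cJ\supseteq\cJ_s$ be finite. Assume that $m$ satisfies \eqref{eq:samples}. Then, with probability at least $1-N^{-\log s}$, the following holds for all $u$ satisfying \eqref{eq:decay} and all $\eta$ satisfying \eqref{eq:eta}. Every solution $\bc^\#$ of \eqref{eq:bpdn} obeys
\begin{equation}
\label{eq:main}
\Bigl\|u-\sum_{\bnu\in\cJ}\bc^\#_\bnu\Psi_\bnu\Bigr\|_{L^2_\varrho(\cU;\cV)}
\le\tilde C_\varepsilon\exp\Bigl[-\Bigl(\frac{\kappa s}{1+\varepsilon}\Bigr)^{1/d}\Bigr],
\end{equation}
where $\kappa$ is given by \eqref{eq:kappa} and $\tilde C_\varepsilon=(2+40C_\eta)M_\varepsilon$ is independent of $s$. For $s>s_\varepsilon$ one may take $\tilde C_\varepsilon=2+40C_\eta$.
\end{theorem}

\begin{proof}
For $s=1$ the asserted probability is zero, so let $s\ge2$. By Proposition \ref{prop:lower}, inequality \eqref{eq:lower} holds with the stated probability, and this event does not involve $u$ or $\eta$. Since $\cJ_s\subseteq\cJ$, assumption \eqref{eq:decay} gives
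\[
\|\bc_{\cJ\setminus\cJ_s}\|_{\cV,1}\le T_s
\qquad\text{and}\qquad
\|u-u_\cJ\|_{L^2_\varrho(\cU;\cV)}\le\sum_{\bnu\notin\cJ}\|\bc_\bnu\|_\cV\le T_s.
\]
By orthonormality and Proposition \ref{prop:recovery} with $S=\cJ_s$,
\begin{equation}
\label{eq:total}
\|u-u^\#\|_{L^2_\varrho(\cU;\cV)}\le\|u-u_\cJ\|_{L^2_\varrho(\cU;\cV)}+\|\bc-\bc^\#\|_{\cV,2}\le2T_s+\frac{40\,\eta}{\sqrt m}.
\end{equation}
By \eqref{eq:eta}, the right side is at most $(2+40C_\eta)T_s$, and Lemma \ref{lem:tail} gives \eqref{eq:main}.
\end{proof}

The estimate stated in \cite{DTW} has an additional factor $\sqrt s$, and so follows from \eqref{eq:main}. Dropping this factor does not improve the rate, as it can be absorbed by changing $\varepsilon$.

\begin{remark}[The rate and an explicit tolerance for the Legendre system]
\label{rem:legendre}
For the elliptic model problem of \cite{DTW}, \cite[Proposition 2]{TWZ} shows that the Legendre coefficients satisfy \eqref{eq:decay}, after division of $u$ by a constant, with
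\[
b(\bx)=\sum_{i=1}^d\Bigl(\lambda_ix_i-\frac12\log(2x_i+1)\Bigr)
\]
for some $\lambda_i>0$. Here $b(\tau\bx)/\tau$ increases to $\sum_i\lambda_ix_i$. Thus $\cQ$ is a simplex and $\kappa=d!\prod_i\lambda_i$, as in \cite{DTW}.

In this case one can also choose the tolerance in advance. Let $w_\bnu:=\sup|\Psi_\bnu|=\prod_i\sqrt{2\nu_i+1}$, and set $\eta/\sqrt m:=\sum_{\bnu\notin\cJ}w_\bnu e^{-b(\bnu)}$. The first inequality in \eqref{eq:eta} then holds almost surely, and it is the only one used in \eqref{eq:total}. The weights $w_\bnu$ grow polynomially, so inserting them into the last display in the proof of Lemma \ref{lem:tail} leaves the series convergent. Hence $\eta/\sqrt m$ obeys the same bound as $T_s$, and \eqref{eq:main} holds with $\tilde C_\varepsilon=42$ for all large $s$.
\end{remark}

\section{Conclusion}
We have derived the convergence theorem for simultaneous compressed sensing from a single probabilistic estimate, the level set comparison of Lemma \ref{lem:level}. Its sum over dyadic levels takes the place of both the RIP and the null space property. The proof also accounts for each logarithm in \eqref{eq:samples}: $\log N$ is the cost of specifying an atom, one factor $\log(\Theta^2s)$ makes the random average accurate with sufficient probability, and the other counts the levels. The argument does not give a two-sided isometry, nor the smaller sample count of \cite{BIK} for flat finite transforms. Neither is needed for Theorem \ref{thm:main}.

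\end{document}
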